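# First-order accuracy of Stochastic Gradient Hamiltonian Monte Carlo without smoothness or convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient Hamiltonian Monte Carlo (SGHMC) for dissipative potentials whose gradient is the sum of a Lipschitz function and an arbitrary bounded measurable function. The stochastic gradient need only be unbiased with three moments. We prove that the Wasserstein-2 distance to the target is at most a constant times the step-size $\eta$, plus an exponentially decaying term. This improves the order $\eta^{1/4}$ of Akyildiz and Sabanis and removes their continuity assumptions. The order is exact for every admissible model, and it can fail with fewer than three moments. The position marginal is also first-order accurate in total variation, although the joint law need not be. The results apply to nonsmooth Bayesian inference and nonconvex optimization on a finite dataset.

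## 1. Introduction

Consider the task of drawing samples from
$$\pi_\beta(\mathrm d\theta)\propto e^{-\beta U(\theta)}\,\mathrm d\theta,\qquad \theta\in\mathbb R^d,$$
using unbiased estimates $H(\theta,X)$ of $h=\nabla U$. For $\beta=1$ this includes mini-batch Bayesian inference. For large $\beta$ the samples are near-minimizers of $U$.

One approach is stochastic gradient Langevin dynamics (Welling and Teh, 2011), which discretizes the overdamped Langevin diffusion. Raginsky et al. (2017) gave nonasymptotic bounds for nonconvex $U$. Under further smoothness assumptions, Li and Wang (2022) obtained first-order accuracy through a relative entropy estimate.

Another approach starts from the underdamped diffusion
$$\mathrm dV_t=-(\gamma V_t+h(\theta_t))\,\mathrm dt+\sqrt{2\gamma/\beta}\,\mathrm dB_t,\qquad \mathrm d\theta_t=V_t\,\mathrm dt,$$
whose equilibrium $\overline\pi_\beta\propto e^{-\beta(U(\theta)+|v|^2/2)}$ has position marginal $\pi_\beta$. Its Euler scheme with stochastic gradients is SGHMC (Chen et al., 2014):
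$$V_{n+1}=V_n-\eta\big[\gamma V_n+H(\theta_n,X_{n+1})\big]+\sqrt{2\gamma\eta/\beta}\,\xi_{n+1},\qquad \theta_{n+1}=\theta_n+\eta V_n. \tag{1.1}$$
Here the $\xi_n$ are independent standard Gaussian vectors.

Akyildiz and Sabanis (2024, Theorem 2.1) proved a time-uniform Wasserstein-2 error of order $\eta^{1/4}$ for (1.1), under conditions that make $h$ Lipschitz. We show that the true order is $\eta$, and that this requires no continuity of $h$ or $H$.

**Notation.** We write $z=(\theta,v)$, $\langle z\rangle=(1+|z|^2)^{1/2}$ and $D=\nabla_v$. The inner product and norm of $L^2(\mathbb R^{2d})$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For a signed measure $\sigma$, we put $\sigma(f)=\int f\,\mathrm d\sigma$ and denote its variation by $|\sigma|$. Kernels act on functions to their right and on measures to their left. The law of a random variable is $\mathcal L(\cdot)$, and $W_2$ is the Wasserstein distance of order two.

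## 2. Main results and overview

The initial state, the sequence $(X_n)$ and the sequence $(\xi_n)$ are independent. We suppose that $m_0:=1+\mathbb E|\theta_0|^2+\mathbb E|V_0|^2<\infty$. The first assumption restricts $h$ only at large scales.

**Assumption 2.1.** $U$ is locally Lipschitz, $h$ is a Borel function equal to $\nabla U$ almost everywhere, and
$$|h(\theta)-h(\theta')|\le L(1+|\theta-\theta'|)\qquad\text{for all }\theta,\theta'.$$

Thus $h$ may be discontinuous at every point. The next assumption concerns the gradient estimate.

**Assumption 2.2.** The $X_n$ are i.i.d., $H$ is Borel, and for all $\theta$,
$$\mathbb EH(\theta,X_1)=h(\theta),\qquad \mathbb E|H(\theta,X_1)|^3\le M^3(1+|\theta|)^3.$$

Dissipativity is required of the mean gradient only.

**Assumption 2.3.** There are $a,b>0$ with $\theta\cdot h(\theta)\ge a|\theta|^2-b$ for all $\theta$.

**Remark 2.1.** The hypotheses of Akyildiz and Sabanis (2024) imply these three assumptions. By their Remarks 2.1 and 2.3 and their moment condition, $h$ is Lipschitz and dissipative, and $\mathbb E|H(\theta,X_1)|^4\le C(1+|\theta|)^4$.

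**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. There are positive constants $\eta_{\max},C_0,\dots,C_3$, depending only on $(d,\beta,\gamma,a,b,L,M)$, such that for $0<\eta\le\eta_{\max}$ and $n\ge0$,*
$$W_2\big(\mathcal L(\theta_n,V_n),\overline\pi_\beta\big)\le C_1\eta+C_2\sqrt{m_0}\,e^{-C_3\eta n}.$$
*The chain has a unique invariant law $\pi^\eta$, and*
$$C_0\eta\le W_2(\pi^\eta,\overline\pi_\beta)\le C_1\eta .$$

*Proof.* See Section 4.

**Remark 2.2.** Accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations, in place of $O(\varepsilon^{-4}\log\varepsilon^{-1})$. We do not compute the constants or $\eta_{\max}$, and we claim no improvement in the dependence on $d$ or $\beta$.

For functions of the position, the same order holds with no regularity of the test function. Let $U_\star=\min U$.

**Theorem 2.2.** *In the setting of Theorem 2.1, there is a constant $C_4$, with the same dependence, such that every Borel $f$ with $|f(\theta)|\le1+|\theta|^2$ satisfies*
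$$|\mathbb Ef(\theta_n)-\pi_\beta(f)|\le C_4\big(\eta+m_0e^{-C_3\eta n}\big).$$
*Moreover,*
$$\mathbb EU(\theta_n)-U_\star\le C_4\big(\eta+m_0e^{-C_3\eta n}\big)+\frac d{2\beta}\log\Big(\frac{e^2(b+d/\beta)}{a}\max\Big\{1,\frac{\beta^2L^2}{d^2}\Big\}\Big).$$

*Proof.* See Section 5.

Two further strengthenings are impossible.

**Proposition 2.1.** *Let $d=\beta=\gamma=1$ and let $\eta$ be small. Below, $c>0$ does not depend on $\eta$ or $n$.*

*(i) Let $U=\theta^2/2$, $H(\theta,x)=\theta+x$ and $\theta_0=V_0=0$. Let $X_1$ be symmetric with $\mathbb P(|X_1|>t)=t^{-q}$ for $t\ge1$, where $2<q<3$. Then for $n\ge1/\eta$,*
$$W_2^2(\mathcal L(\theta_n,V_n),\overline\pi_1)\ge c\,\eta^{q-1}\log^{-q}(1/\eta).$$

*(ii) Let $U=\theta^2/2+\ell\sin(\theta/\ell)$ with $\ell=\eta^{3/2}$, and let $H=h$. The assumptions hold with constants independent of $\eta$, but $|\pi^\eta-\overline\pi_1|(1)\ge c\sqrt\eta$.*

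*Proof.* See Appendix C.3.

By (i), the exponent three in Assumption 2.2 cannot be lowered. By (ii) and Pinsker's inequality, the relative entropy of the joint law is not $O(\eta^2)$ uniformly over our class. Theorem 2.1 therefore cannot be obtained from such an entropy bound.

### 2.1 Related work and contributions

For the recursion (1.1), the bound of Gao et al. (2022) grows with $n$. That of Chau and Rásonyi (2022) is uniform in $n$, but contains a noise term that does not vanish with $\eta$. Akyildiz and Sabanis (2024) removed this term.

The closest work on discontinuous gradients is Liang et al. (2024), with orders $\eta^{1/2}$ in $W_1$ and $\eta^{1/4}$ in $W_2$. Their condition of continuity in average allows $H$ to jump but still makes $h$ Lipschitz. Wang and Zhang (2026) use a similar condition for a tamed scheme. They allow superlinear growth, which we do not, and assume strong convexity.

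First-order bounds are known for smoother potentials. Schuh and Whalley (2024) treat exact-gradient kinetic schemes in $W_1$, for potentials that are strongly convex outside a ball. For the stochastic gradient UBU integrator, Lu et al. (2025) prove first-order weak bias and Paulin and Whalley (2026) prove first-order Wasserstein bias, both under convexity. Ye and Zhang (2026) identify the first-order $W_1$ bias of that integrator. They assume bounded second and third derivatives, strong convexity outside a ball and large friction.

For general measurable drifts on a finite time interval, order $1/2$ is known at the level of densities. See Bencheikh and Jourdain (2022) for elliptic equations and Hao et al. (2026) for a modified Euler scheme for kinetic equations. To our knowledge, Theorem 2.1 is the first bound of order one for a kinetic Langevin scheme with a merely measurable gradient, even when the gradient is exact.

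Several ideas in the proof have earlier sources. The Lyapunov function is of the type used by Mattingly et al. (2002). Poisson equations were used to estimate bias by Mattingly et al. (2010), and in discrete form by Lu et al. (2025). Lemma 3.3 is a discrete analogue of the maximal regularity estimate of Bouchut (2002). Lemma 3.4 is a velocity averaging estimate in the tradition of Golse et al. (1988), with time-discrete predecessors in Bouchut and Desvillettes (1999). Lemma 3.5 adds a remainder term to an inequality of Peyre (2018), following the Hopf–Lax argument of Ledoux (2017).

## 3. Preliminaries

The change of variables
$$(\theta,v,\eta,U,H)\mapsto(\gamma\sqrt\beta\,\theta,\ \sqrt\beta\,v,\ \gamma\eta,\ \beta U,\ \sqrt\beta H/\gamma)$$
preserves the form of the assumptions and reduces (1.1) to $\beta=\gamma=1$. We work in this case and write $\pi$ for the target and for its density.

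Constants $c,C>0$ depend only on the parameters in Theorem 2.1 and on the weight exponents introduced below. Every statement holds for $\eta$ below a threshold with the same dependence. The main results use only finitely many exponents.

Integrating Assumption 2.1 along segments gives
$$|U(\theta+y)+U(\theta-y)-2U(\theta)|\le L(|y|+|y|^2), \tag{3.1}$$
first for almost every $\theta$ and then everywhere by continuity. Let $\widetilde U=U*\varrho$, where $\varrho$ is a smooth even probability density supported in the unit ball. Since $\nabla^2\widetilde U(\theta)=\int(h(\theta-y)-h(\theta))\otimes\nabla\varrho(y)\,\mathrm dy$, we get
$$|\widetilde U-U|+|\nabla\widetilde U-h|+|\nabla^2\widetilde U|\le C,\qquad \theta\cdot\nabla\widetilde U\ge\tfrac a2|\theta|^2-C. \tag{3.2}$$
Add a constant to $U$ so that $\min\widetilde U=0$, and set $\mathcal E=\widetilde U+|v|^2/2$. Then $1+\mathcal E\asymp\langle z\rangle^2$ and $\pi\asymp e^{-\mathcal E}$.

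With $F^*(\theta,v)=\sup_{|y|\le4\eta}|F(\theta+y,v)|$, which is universally measurable for Borel $F$, define
$$\|F\|_\alpha=\|e^{-\alpha\mathcal E}F\|,\qquad \|F\|_{\alpha,*}=\|F^*\|_\alpha,\qquad \|F\|_{\alpha,\infty}=\sup e^{-\alpha\mathcal E}|F|.$$
The symbol $N_\alpha$ stands for any one of these three families of norms. Note that $\|\cdot\|_{1/2}$ is equivalent to the norm of $L^2(\pi)$.

The transport and heat operators are
$$T_sF(z)=F(\theta+sv,v),\qquad G_tF(z)=\mathbb EF(\theta,v+\sqrt{2t}\,\xi_1).$$
Put $T=T_\eta$, $G=G_\eta$ and $A=TG$. Then $A$ is the kernel of the *free chain*, which has neither force nor friction.

Let $Y=H(\theta,X_1)-h(\theta)$. We use two truncations of this noise, in the analysis only:
$$\widetilde Y=Y\,\mathbf 1\{|Y|\le\eta^{-1/2},\ \langle\theta\rangle\le\eta^{-1/4}\},\qquad Y^\sharp=Y\,\mathbf 1\{|Y|\le\eta^{-1},\ \langle\theta\rangle\le\eta^{-1/4}\}.$$
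Let $Q,\widetilde Q,Q^\sharp$ be the kernels of (1.1) with gradient estimates $h+Y$, $h+\widetilde Y$ and $h+Y^\sharp$. As $\mathbb EY=0$,
$$|\mathbb E\widetilde Y|\le C\eta\langle\theta\rangle^3\,\mathbf 1\{\langle\theta\rangle\le\eta^{-1/4}\}\le C. \tag{3.3}$$

**Lemma 3.1.** *The kernels $Q$ and $\widetilde Q$ have unique invariant laws $\pi^\eta$ and $\mu$. For $0<\alpha<\alpha'<2/3$ and every signed measure $\sigma$ of total mass zero,*
$$\pi^\eta(\langle z\rangle^2)\le C,\qquad |\sigma Q^k|(\langle z\rangle^2)\le Ce^{-c\eta k}|\sigma|(\langle z\rangle^2),$$
$$\mu(e^{\alpha\mathcal E})\le C,\qquad |\sigma\widetilde Q^k|(e^{\alpha\mathcal E})\le Ce^{-c\eta k}|\sigma|(e^{\alpha'\mathcal E}).$$

*Proof.* See Appendix B.1.

We can therefore define $Rf=\eta\sum_{k\ge0}(\widetilde Q^kf-\mu(f))$. It satisfies
$$(I-\widetilde Q)Rf=R(I-\widetilde Q)f=\eta(f-\mu(f)). \tag{3.4}$$

**Lemma 3.2.** *Let $0<\alpha<\alpha'<2/3$, and let $f$ be Borel with $\|f\|_{\alpha,\infty}<\infty$. For each of the three families of norms,*
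$$|\mu(f)|+N_{\alpha'}(Rf)+N_{\alpha'}(DG_{\eta/2}Rf)\le CN_\alpha(f).$$

*Proof.* See Appendix B.2.

The next two lemmas concern the free chain. They take the place of smoothness of the potential.

**Lemma 3.3.** *If $u,F\in L^2$ and $u=Au+\eta F$, then $\|D^2G_{\eta/2}u\|\le4\|F\|$.*

*Proof.* See Appendix B.3.

**Lemma 3.4.** *Let $\Psi,\Phi,D\Phi\in L^2$ and $\Psi=GT\Psi+\eta\Phi$. Let $\Xi(\theta,v)=\rho(\theta)\phi(v)$, where $\rho\in L^2(\mathbb R^d)$ and $\phi$ is a Schwartz function. Then for $1\le i\le d$,*
$$\Big|\int_0^1\big((T_{s\eta}-T)\Psi,\Xi\big)\mathrm ds\Big|+\big|(T\Psi,D_i\Xi)+(TD_i\Psi,\Xi)\big|\le C_\phi\,\eta\,\|\rho\|_{L^2}\big(\|\Phi\|+\|D\Phi\|\big).$$

*Proof.* See Appendix B.4.

Each term on the left is formally $\eta$ times a position derivative, but no position derivative appears on the right. This will allow $\rho$ to contain $h$. The last lemma converts weak estimates into a Wasserstein bound.

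**Lemma 3.5.** *Let $\nu$ be a probability measure, and let $m$ bound the second moments of $\nu$ and $\pi$. Suppose that $\nu-\pi=\sigma_1+\sigma_2$, where $|\sigma_1(f)|\le\varepsilon\|\nabla f\|_{L^2(\pi)}$ for all bounded Lipschitz $f$. Then*
$$W_2^2(\nu,\pi)\le12\varepsilon^2+12|\sigma_2|(|z|^2+m).$$

*Proof.* See Appendix B.5.

## 4. Proof of Theorem 2.1

Let $S_rF(\theta,v)$ be the average of $F(\theta+y,v)$ over $|y|\le r$, and let $S=S_\eta$. We split the error as
$$W_2(\mathcal L(\theta_n,V_n),\pi)\le W_2(\mathcal L(\theta_n,V_n),\pi^\eta)+W_2(\pi^\eta,\pi^\eta S)+W_2(\pi^\eta S,\pi). \tag{4.1}$$
Any two probability measures satisfy $W_2^2(\nu,\nu')\le2|\nu-\nu'|(|z|^2)$ (Villani, 2009, Theorem 6.15). By Lemma 3.1, the first term is at most $C\sqrt{m_0}e^{-c\eta n}$. The second is at most $\eta$. For the third, we first compare the truncated chain with the target.

**Theorem 4.1.** *For bounded Borel $f$ with a weak velocity derivative,*
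$$|\mu(f)-\pi(f)|\le C\eta\big(\|f\|_{0.6}+\|Df\|_{0.6}\big).$$

*Proof.* See Appendix C.1.

We then undo the truncation.

**Theorem 4.2.** *There are signed measures $\nu_1,\sigma$ of total mass zero such that $\pi^\eta=\mu+\nu_1+\sigma$ and, for bounded Borel $f$,*
$$|\nu_1|(\langle z\rangle^2)\le C\eta,\qquad|\nu_1(Sf)|\le C\eta\|f\|_{1/2},\qquad|\sigma|(\langle z\rangle^2)\le C\eta^2.$$

*Proof.* See Appendix C.2.

Write $\pi^\eta S-\pi=\sigma_1+\sigma S$, where
$$\sigma_1=(\mu-\pi)S+\nu_1S+(\pi S-\pi).$$
The operator $S$ commutes with $D$, and $\|Sf\|_{0.6}\le C\|f\|_{1/2}$. Linear growth of $h$ gives $|\pi S-\pi|\le C\eta\langle z\rangle e^{C\eta\langle z\rangle}\pi$. Hence, for bounded Lipschitz $f$,
$$|\sigma_1(f)|\le C\eta\big(\|f\|_{L^2(\pi)}+\|Df\|_{L^2(\pi)}\big). \tag{4.2}$$

We next check that $\pi$ has Poincaré constant at most $C$. Suppose that a smooth $W\ge1$ satisfies $\Delta W-\nabla\widetilde U\cdot\nabla W\le-cW+C\mathbf 1_B$ for a ball $B$. By Bakry et al. (2008, Theorem 1.4), the law proportional to $e^{-\widetilde U}$ then has Poincaré constant at most $(1+C\kappa_B)/c$, where $\kappa_B$ is the constant of its restriction to $B$. By (3.2), $W=e^{a|\theta|^2/8}$ qualifies, and $\kappa_B\le C$. Bounded perturbation and tensorization give the claim for $\pi$.

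Since $\sigma_1(1)=0$, we may centre $f$ in (4.2) to get $|\sigma_1(f)|\le C\eta\|\nabla f\|_{L^2(\pi)}$. Lemma 3.5, with $\sigma_2=\sigma S$, bounds the last term of (4.1) by $C\eta$. This proves both upper bounds.

For the lower bound, invariance gives $\pi^\eta(|\theta+\eta v|^2)=\pi^\eta(|\theta|^2)$. Therefore
$$\pi^\eta(\theta\cdot v)=-\tfrac\eta2\,\pi^\eta(|v|^2),\qquad\text{whereas}\qquad\pi(\theta\cdot v)=0.$$
The upper bound implies $\pi^\eta(|v|^2)\ge d/2$ for small $\eta$. An optimal coupling and the second moment bounds give $|\pi^\eta(\theta\cdot v)-\pi(\theta\cdot v)|\le CW_2(\pi^\eta,\pi)$. Thus $W_2(\pi^\eta,\pi)\ge c\eta$. ∎

## 5. Proof of Theorem 2.2

If $f$ depends only on $\theta$, then $Df=0$. Theorem 4.1 and truncation of $f$ give $|\mu(f)-\pi(f)|\le C\eta$ whenever $|f|\le1+|\theta|^2$. Theorem 4.2 gives $|\pi^\eta(f)-\mu(f)|\le C\eta$, and Lemma 3.1 gives $|\mathbb Ef(\theta_n)-\pi^\eta(f)|\le Cm_0e^{-c\eta n}$. This proves the first claim.

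Now return to the original variables. The first claim applies to a constant multiple of $U-U(0)$, so it remains to bound $\pi_\beta(U)-U_\star$. We adapt the entropy argument of Raginsky et al. (2017).

Integration by parts gives $\pi_\beta(\theta\cdot h)=d/\beta$, so $\pi_\beta(|\theta|^2)\le m:=(b+d/\beta)/a$. Let $\nu$ be the Gaussian law with covariance $s^2I/d$, centred at a minimizer of $U$. By (3.1) and symmetry, $\nu(U)-U_\star\le L(s+s^2)/2$.

Let $\mathrm{Ent}$ denote differential entropy. Nonnegativity of the relative entropy of $\nu$ with respect to $\pi_\beta$ reads
$$\beta\pi_\beta(U)\le\beta\nu(U)+\mathrm{Ent}(\pi_\beta)-\mathrm{Ent}(\nu).$$
Gaussian laws maximize entropy for a given second moment, so
$$\beta(\pi_\beta(U)-U_\star)\le\tfrac12\beta L(s+s^2)+\tfrac d2\log(m/s^2).$$
Take $s=\min\{1,d/(\beta L)\}$. ∎

## 6. Applications

### 6.1 Bayesian inference with nonsmooth models

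Let
$$U(\theta)=\tfrac\lambda2|\theta|^2+\sum_{i=1}^K\ell_i(\theta),\qquad\lambda>0, \tag{6.1}$$
where the $\ell_i$ are arbitrary Lipschitz functions. Choose any bounded Borel $g_i$ equal to $\nabla\ell_i$ almost everywhere. For a mini-batch $x=(i_1,\dots,i_p)$ of independent uniform indices, set $H(\theta,x)=\lambda\theta+\frac Kp\sum_jg_{i_j}(\theta)$.

**Corollary 6.1.** *Theorems 2.1 and 2.2 apply to (6.1), for every batch size and every friction.*

*Proof.* The function $H(\theta,x)-\lambda\theta$ is bounded, and $H$ has mean $h=\lambda\theta+\sum_ig_i$. The three assumptions follow, with $a=\lambda/2$. ∎

Examples include quantile regression with a Gaussian prior and logistic regression with an elastic-net prior. In these models the full gradient has jumps, so continuity in average fails.

### 6.2 Nonconvex empirical risk minimization

Consider a network with one hidden ReLU layer and fixed output weights. For each input, its output is a Lipschitz function of the hidden weights and biases. With a Lipschitz loss and weight decay, the empirical risk has the form (6.1). Theorem 2.2 then bounds the long-run excess empirical risk by $C_4\eta+O(\beta^{-1}\log\beta)$ for large $\beta$, where $C_4$ depends on $\beta$.

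## 7. Conclusions

Under Assumptions 2.1–2.3, the Wasserstein-2 bias of SGHMC has exact order $\eta$. Bounded discontinuities of the gradient do not lower this order, because averaging over the velocity supplies the position derivative that the error expansion needs. The sharp dependence on dimension and temperature in this class is left open.

# Appendix

## A. Additional lemmata

**Lemma A.1.** *Let $0<\alpha<\alpha'\le1$ and let $\tau>0$ be small enough. If $|t|\le\tau$ and $z'=(\theta+tv,v)+y$, then*
$$\alpha\mathcal E(z')\le\alpha'\mathcal E(z)+C(1+|y|^2), \tag{A.1}$$
*with $C$ independent of $\tau$. If $PF(z)=\mathbb EF((\theta+tv,v)+Z)$, where $Z$ is centred Gaussian with covariance at most $5\tau I$, then*
$$N_{\alpha'}\big((PF^2)^{1/2}\big)\le CN_\alpha(F).$$

*Proof.* The Hessian of $\mathcal E$ is bounded, so for each $\varepsilon>0$,
$$|\mathcal E(z')-\mathcal E(z)|\le C\langle z\rangle|z'-z|+C|z'-z|^2\le(C\tau+\varepsilon)\langle z\rangle^2+C_\varepsilon|y|^2.$$
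This gives (A.1). For small $\tau$ we have $\mathbb Ee^{C|Z|^2}\le C$, and the bound in the supremum norm follows. For the $L^2$ norm, use also that $z\mapsto z'$ preserves Lebesgue measure for fixed $y$. For the starred norm, use $(PF^2)^*\le P((F^*)^2)$. ∎

Call a function *moderate* if its modulus is at most $C\langle z\rangle^Ce^{C\eta|z|^2}$. Call an operator *local* if it is bounded from $N_\alpha$ to $N_{\alpha'}$, uniformly in small $\eta$, whenever $0<\alpha<\alpha'\le1$. The following operators and their compositions are local:

- multiplication by a moderate function, and $S_r$ for $r\le5\eta$;
- $T_s$ for $|s|\le2\eta$ and $G_t$ for $t\le2\eta$, by Lemma A.1;
- $\eta^{j/2}D^jG_t$ for $\eta/2\le t\le\eta$ and fixed $j$, because $\eta^{j/2}|D^jG_tF|\le CG_{2t}|F|$.

**Lemma A.2.** *Let $t=k\eta\le1$. Then $A^kF(z)=\mathbb EF((\theta+tv,v)+Z_k)$. Here $Z_k$ consists of $d$ independent centred Gaussian pairs, each with covariance of trace at most $3t$ and determinant $\eta^4k^2(k^2-1)/3$. Moreover,*
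$$|DG_{\eta/2}A^kF|\le2\big((k+1)\eta\big)^{-1/2}\big(G_{\eta/2}A^kF^2\big)^{1/2}. \tag{A.2}$$

*Proof.* With independent $y_0\sim N(0,\eta I)$ and $y_j\sim N(0,2\eta I)$ for $j\ge1$,
$$G_{\eta/2}A^kF(z)=\mathbb EF\Big(\theta+tv+\eta\sum_{j=0}^k(k-j)y_j,\ v+\sum_{j=0}^ky_j\Big).$$
Omitting $y_0$ gives $A^k$ and the stated covariance. The numbers $c_j=\frac{2(2k+1-3j)}{(k+1)(k+2)}$ satisfy
$$\sum_{j=0}^kc_j=1,\qquad\sum_{j=0}^kjc_j=0,\qquad\sum_{j=0}^kc_j^2=c_0\le\frac4{k+1}. \tag{A.3}$$
Shifting $v$ by a vector $e$ therefore has the same effect as shifting each $y_j$ by $c_je$. Gaussian integration by parts and the Cauchy–Schwarz inequality give (A.2). ∎

**Lemma A.3.** *Let $\|\varphi\|_{1,\infty}<\infty$, $\psi=G\varphi$ and $\chi=G_{\eta/2}\varphi$. Then*
$$\widetilde Q\varphi=T\psi+\eta r_1,\qquad r_1=-(v+h)\cdot TD\psi+\eta r_2,$$
*where $|r_1|\le\mathsf m\,TG|D\chi|$ and $|r_2|\le\mathsf m\,TG(|D\chi|+|D^2\chi|)$ for a moderate function $\mathsf m$.*

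*Proof.* With $B=v+h(\theta)+\widetilde Y$ we have
$$\widetilde Q\varphi(z)=\mathbb E\psi(\theta+\eta v,v-\eta B),\qquad\eta|B|^2\le C(1+\eta|z|^2).$$
The heat kernel $\mathsf g_t$ of $G_t$ satisfies $\mathsf g_t(y+y')\le2^{d/2}e^{|y'|^2/(4t)}\mathsf g_{2t}(y)$. Since $D^j\psi=G_{\eta/2}D^j\chi$, it follows that
$$|D^j\psi(\theta+\eta v,v-s\eta B)|\le Ce^{C\eta|z|^2}\,TG|D^j\chi|(z),\qquad0\le s\le1.$$
Apply Taylor's formula to orders one and two, using $\mathbb E|B|^2\le C\langle z\rangle^2$ and the first inequality of (3.3). ∎

## B. Proofs of the preliminary results

### B.1 Proof of Lemma 3.1

*Drift.* For small $\varepsilon>0$, put
$$\mathcal V=1+\mathcal E+\varepsilon(\theta\cdot v+|\theta|^2/2)\ge1,\qquad p=D\mathcal V=v+\varepsilon\theta.$$
The Hessian of $\mathcal V$ is bounded, and $\mathcal V\asymp\langle z\rangle^2$. By (3.2),
$$v\cdot\nabla_\theta\mathcal V-p\cdot(v+h)=v\cdot(\nabla\widetilde U-h)-(1-\varepsilon)|v|^2-\varepsilon\theta\cdot h\le-(1-\varepsilon)|v|^2-\varepsilon a|\theta|^2+C\langle z\rangle.$$
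Taylor's formula then gives $Q\mathcal V\le(1-c\eta)\mathcal V+C\eta$.

For the truncated chain, let $W=e^{\alpha\mathcal V}$ with $\alpha<2/3$. The squared length of a step is at most $C\eta(1+\eta|z|^2+|\xi|^2)$. Hoeffding's lemma and (3.3) give
$$\log\mathbb Ee^{-\alpha\eta p\cdot\widetilde Y}\le C\eta|p|+\tfrac12\alpha^2\eta|p|^2.$$
A Gaussian integral gives
$$\log\mathbb Ee^{\alpha\sqrt{2\eta}\,p\cdot\xi+C\eta|\xi|^2}\le C\eta+\alpha^2\eta(1+C\eta)|p|^2.$$
Therefore
$$\log\frac{\widetilde QW}W\le\alpha\eta\Big[-(1-\varepsilon)|v|^2-\varepsilon a|\theta|^2+\frac{3\alpha}2|v+\varepsilon\theta|^2+C\langle z\rangle+C\eta|z|^2\Big].$$
Since $3\alpha/2<1$, the first three terms form a negative definite quadratic form for all small $\varepsilon$. The right side is thus at most $\eta(C-c|z|^2)$, which yields $\widetilde QW\le(1-c\eta)W+C\eta$.

*Overlap.* Let $n=\lfloor1/\eta\rfloor$, and let $P$ be $Q^n$ or $\widetilde Q^n$. Start from a point $z$ in a fixed ball. Let $\mathbb P$ be the joint law of $X_1,\dots,X_n$ and the path. Let $\mathbb P^0$ be the corresponding law when the path is the free chain, independent of the $X_j$.

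If $-\eta B_j$ is the velocity drift at step $j$, then
$$\mathrm{KL}(\mathbb P^0\,|\,\mathbb P)=\frac\eta4\sum_{j<n}\mathbb E^0|B_j|^2\le C.$$
Hence every event $\mathcal A$ satisfies $\mathbb P^0(\mathcal A)\log(1/\mathbb P(\mathcal A))\le C+\log2$. By Lemma A.2, the free endpoint has density at least $c$ on the unit ball. So $P(z,\mathcal B)\ge\kappa>0$ for every Borel set $\mathcal B$ containing at least half of the unit ball by volume. Every Borel set or its complement has this property. Consequently
$$\sup_{\mathcal B}|P(z,\mathcal B)-P(z',\mathcal B)|\le1-\kappa \tag{B.1}$$
for $z,z'$ in the fixed ball, with $\kappa$ independent of $\eta$.

*Conclusion.* We use Harris' theorem in the following form. Suppose that $W\ge1$, that $PW\le\lambda W+K$ with $\lambda<1$, and that (B.1) holds whenever $W(z)+W(z')\le4K/(1-\lambda)$. Then $P$ has a unique invariant law, under which $W$ has mean at most $K/(1-\lambda)$. Moreover $|\sigma P^j|(W)\le Ce^{-cj}|\sigma|(W)$ when $\sigma(1)=0$, with constants depending only on $\lambda,K,\kappa$. This is the argument of Hairer and Mattingly (2011): a maximal coupling contracts the metric
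$$\mathbf 1\{z\ne z'\}\Big(2+\frac\kappa{2K}\big(W(z)+W(z')\big)\Big).$$

Iterating the drift inequalities verifies these hypotheses uniformly in $\eta$. It also controls the steps between multiples of $n$. By uniqueness, the invariant law of $P$ is invariant for the one-step kernel. Finally, given $\alpha<\alpha''<\alpha'<2/3$, choose $\varepsilon$ so small that $ce^{\alpha\mathcal E}\le e^{\alpha''\mathcal V}\le Ce^{\alpha'\mathcal E}$. ∎

### B.2 Proof of Lemma 3.2

Assume $N_\alpha(f)\le1$. Put $\varphi=Rf$ and $\chi=G_{\eta/2}\varphi$.

*The bound on $\varphi$.* Fix a small $\tau$ and let $k\le n_0=\lfloor\tau/\eta\rfloor$. In the notation of B.1, the first $k$ steps of the truncated chain have density
$$\mathcal Z=\exp\Big(-\sum_{j<k}\big[\sqrt{\eta/2}\,B_j\cdot\xi_{j+1}+\eta|B_j|^2/4\big]\Big)$$
with respect to $\mathbb P^0$. The Cauchy–Schwarz inequality against an exponential martingale gives
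$$\mathbb E^0\mathcal Z^2\le\Big(\mathbb E^0e^{3\eta\sum_{j<k}|B_j|^2}\Big)^{1/2}.$$
Since $\eta|\widetilde Y|^2\le1$, we have $\mathbb Ee^{6\eta|\widetilde Y|^2}\le1+C\eta\langle\theta\rangle^2$. Condition on the free path $(z_j)$, which is independent of the $X_j$, and then use Jensen's inequality:
$$\mathbb E^0e^{3\eta\sum_{j<k}|B_j|^2}\le\mathbb E^0e^{C\eta\sum_{j<k}\langle z_j\rangle^2}\le\max_{j\le k}\mathbb E^0e^{C\tau\langle z_j\rangle^2}\le Ce^{C\tau|z|^2}.$$
It follows that
$$(\widetilde Q^kf)^2\le Ce^{C\tau|z|^2}A^kf^2,\qquad k\le n_0. \tag{B.2}$$
For small $\tau$, Lemma A.1 now gives $N_{\alpha'}(\widetilde Q^kf)\le C$ for $k\le n_0$.

Choose $\alpha<\alpha_1<\alpha_2<\alpha_3<\alpha'$. For each of the three families, $N_\alpha(f)\le1$ implies $\|f\|_{\alpha_1}\le C$. By Lemma A.2, the density of $Z_{n_0}$ is at most $C_\tau e^{-|y|^2/(6\tau)}$. Hence
$$A^{n_0}f^2(z)\le C\|f\|_{\alpha_1}^2\,\sup_y\exp\Big(2\alpha_1\mathcal E\big((\theta+n_0\eta v,v)+y\big)-\frac{|y|^2}{6\tau}\Big).$$
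With (A.1) and (B.2), this gives $|\widetilde Q^{n_0}f|\le Ce^{\alpha_2\mathcal E}$ for small $\tau$. Lemma 3.1 then yields $|\mu(f)|\le C$ and
$$|\widetilde Q^kf-\mu(f)|\le Ce^{-c\eta k}e^{\alpha_3\mathcal E},\qquad k\ge n_0.$$
Summing over $k$ proves $N_{\alpha'}(\varphi)\le C$, for every $\alpha'\in(\alpha,2/3)$.

*The bound on $D\chi$.* By (3.4) and Lemma A.3, $\varphi=A\varphi+\eta g$ with $g=f-\mu(f)+r_1$. For small $t>0$ and $n=\lfloor t/\eta\rfloor$, write
$$D\chi=DG_{\eta/2}A^n\varphi+\eta\sum_{k<n}DG_{\eta/2}A^kg=:P_t+P_t'.$$
Let $\delta=(\alpha'-\alpha)/5$ and $x=N_{\alpha'}(D\chi)$. The number $x$ is finite because $\eta^{1/2}DG_{\eta/2}$ is local. We have $N_{\alpha'-4\delta}(\varphi)\le C$ and $N_{\alpha'+\delta/2}(g)\le C(1+x)$. By (A.2) and Lemma A.1,
$$N_{\alpha'-3\delta}(P_t)\le Ct^{-1/2},\qquad N_{\alpha'+\delta}(P'_t)\le Ct^{1/2}(1+x).$$
On the shell $\{j\le\mathcal E<j+1\}$, use $t=\varepsilon^2e^{-4\delta j}$ with a small $\varepsilon>0$. The norm defining $x$, restricted to this shell, is then at most
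$$Ce^{-\delta j}\big(\varepsilon^{-1}+\varepsilon(1+x)\big).$$
Summing over $j\ge0$ gives $x\le C\varepsilon^{-1}+C\varepsilon(1+x)$. A sufficiently small fixed $\varepsilon$ gives $x\le C$. ∎

### B.3 Proof of Lemma 3.3

Let $(\lambda,\omega)$ be the Fourier variables of $(\theta,v)$, and put $\zeta=\eta\lambda$. For fixed $\lambda$, the operator $T$ moves the frequency $\omega$ to $\omega+\zeta$, and $G$ multiplies by $e^{-\eta|\omega|^2}$. By (A.3), $\omega=\sum_jc_j(\omega\pm j\zeta)$, so
$$\sum_{j=0}^k|\omega\pm j\zeta|^2\ge\tfrac14(k+1)|\omega|^2. \tag{B.3}$$
Dominated convergence now shows that $A^k\to0$ strongly on $L^2$. Hence $u=\eta\sum_kA^kF$. The Fourier transform of $D^2G_{\eta/2}u$ has modulus at most $\sum_k\kappa_k(\omega)|\widehat F(\lambda,\omega-k\zeta)|$, where
$$\kappa_k(\omega)=\eta|\omega|^2\exp\Big(-\frac\eta2\sum_{j=0}^k|\omega-j\zeta|^2\Big).$$
By (B.3), $\sum_k\kappa_k(\omega)\le8$. With $y_j=\eta|\omega+j\zeta|^2$,
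$$\sum_k\kappa_k(\omega+k\zeta)=\sum_ky_ke^{-(y_0+\dots+y_k)/2}\le\int_0^\infty e^{-s/2}\,\mathrm ds=2.$$
Schur's test gives the constant $\sqrt{8\cdot2}=4$. ∎

### B.4 Proof of Lemma 3.4

Since $(GT)^k=GA^{k-1}T$, both $(GT)^k\Psi$ and its velocity derivative tend to zero in $L^2$. We may therefore substitute $\Psi=\eta\sum_{k\ge0}(GT)^k\Phi$ in both expressions.

The operator $(GT)^k$ moves $\omega$ to $\omega+k\zeta$ and multiplies by a number in $[0,1]$. By Plancherel's theorem, the two expressions are bounded by
$$\eta\iint|\widehat\rho(\lambda)|\,|\widehat\Phi(\lambda,\omega)|\,M_l(\zeta,\omega)\,\mathrm d\omega\,\mathrm d\lambda,\qquad l=1,2,$$
where
$$M_1=\sum_{k\ge0}\int_0^1\big|\widehat\phi(\omega+(k+s)\zeta)-\widehat\phi(\omega+(k+1)\zeta)\big|\mathrm ds,\qquad M_2=|\zeta|\sum_{j\ge1}|\widehat\phi(\omega+j\zeta)|.$$
The factor $|\zeta|$ arises because the two derivatives in the second expression act at consecutive frequencies and have opposite signs. By the Cauchy–Schwarz inequality, it suffices to prove
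$$\sup_{\zeta\ne0}\int\langle\omega\rangle^{-2}M_l(\zeta,\omega)^2\,\mathrm d\omega\le C_\phi. \tag{B.4}$$

Split $\omega=\omega_\parallel+\omega_\perp$ along $\zeta$ and orthogonally to it. The sum $M_1$ is at most the total variation of $\widehat\phi$ on the line $\omega+\mathbb R\zeta$. Hence $M_1\le C_\phi\langle\omega_\perp\rangle^{-d}$. If $|\zeta|\le1$, then $M_2$ is a Riemann sum along that line and obeys the same bound. In both cases (B.4) follows from the integrability of $\langle\omega_\parallel\rangle^{-2}\langle\omega_\perp\rangle^{-2d}$.

It remains to treat $M_2$ for $|\zeta|>1$. Put $p(\omega)=\langle\omega\rangle|\widehat\phi(\omega)|$. Since $j|\zeta|\le\langle\omega\rangle\langle\omega+j\zeta\rangle$,
$$\frac{M_2^2}{\langle\omega\rangle^2}\le\Big(\sum_{j\ge1}\frac{p(\omega+j\zeta)}j\Big)^2\le\Big(\sum_{j\ge1}p(\omega+j\zeta)\Big)\Big(\sum_{j\ge1}\frac{p(\omega+j\zeta)}{j^2}\Big).$$
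The first factor is at most $C_\phi$, because the points $\omega+j\zeta$ are more than one unit apart. The integral of the second is at most $2\int p$. ∎

### B.5 Proof of Lemma 3.5

For bounded Lipschitz $f$, let $f_t(z)=\inf_y\{f(y)+|z-y|^2/(2t)\}$. This Hopf–Lax semigroup is bounded, jointly Lipschitz and nonincreasing in $t$. It satisfies $\partial_tf_t=-|\nabla f_t|^2/2$ almost everywhere. Kantorovich duality states that
$$\tfrac12W_2^2(\nu,\pi)=\sup_f\{\nu(f_1)-\pi(f)\}$$
(Villani, 2009, Chapters 5 and 22). It suffices to consider $f$ with $\pi(f)=0$ and $\nu(f_1)\ge0$.

For all $y,y'$,
$$f_1(y')-\frac{|z-y'|^2}{2(1-t)}\le f_t(z)\le f(y)+\frac{|z-y|^2}{2t}.$$
Integrating in $y\sim\pi$ and $y'\sim\nu$ gives $t(1-t)|f_t(z)|\le|z|^2+m$.

Let $s(t)=3t^2-2t^3$, so that $s'=6t(1-t)$ and $1-s\ge(1-t)^2$. For almost every $t$,
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\big[(1-s)\pi(f_t)+s\,\nu(f_t)\big]&\le s'\varepsilon\|\nabla f_t\|_{L^2(\pi)}-\frac{1-s}2\|\nabla f_t\|_{L^2(\pi)}^2+s'|\sigma_2|(|f_t|)\\&\le18t^2\varepsilon^2+6|\sigma_2|(|z|^2+m).\end{aligned}$$
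Integrate over $[0,1]$. ∎

## C. Proofs of main results

### C.1 Proof of Theorem 4.1

Assume $\|f\|_{0.6}+\|Df\|_{0.6}\le1$. Set $\bar f=f-\mu(f)$, $\varphi=Rf$, $\psi=G\varphi$ and $\chi=G_{\eta/2}\varphi$. By (3.4) and Lemma A.3,
$$\varphi=T\psi+\eta g,\qquad g=\bar f+r_1. \tag{C.1}$$
Lemma 3.2 bounds $\bar f$, $\varphi$ and $D\chi$ in $\|\cdot\|_{0.65}$.

For a function $F$, write $F=O(\eta^s)$ if $\|F\|_\alpha\le C_\alpha\eta^s$ for every $\alpha\in(0.7,1]$. Local operators preserve this relation.

**Step 1: reduction to an unweighted equation.** Let $\alpha\in\{0.7,0.8\}$, $w=e^{-\alpha\mathcal E}$ and $u=w\varphi$. With $\Sigma=\alpha^2vv^\top-\alpha I$, Taylor's formula gives
$$\frac{w(\theta,v+y)}{w(\theta,v)}=e^{-\alpha v\cdot y-\alpha|y|^2/2}=1-\alpha v\cdot y+\tfrac12y^\top\Sigma y+\mathsf r(v,y),$$
where
$$|\mathsf r|+|\nabla_v\mathsf r|+|y||\nabla_y\mathsf r|\le C\langle v\rangle^3|y|^3e^{|v||y|}.$$
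Integrate this expansion against $\mathsf g_\eta(y)\varphi(\theta,v+y)\,\mathrm dy$. The integrals of $y$ and $yy^\top$ are $2\eta D\psi$ and $2\eta\psi I+4\eta^2D^2\psi$. Thus
$$Gu=w(\psi+\eta\Gamma),\qquad\Gamma=(\operatorname{tr}\Sigma)\psi-2\alpha v\cdot D\psi+2\eta\operatorname{tr}(\Sigma D^2\psi)+\eta^{1/2}K\varphi, \tag{C.2}$$
where
$$K\varphi(z)=\eta^{-3/2}\int\mathsf g_\eta(y-v)\,\mathsf r(v,y-v)\,\varphi(\theta,y)\,\mathrm dy.$$
By the bounds on $\mathsf r$, both $|K\varphi|$ and $\eta^{1/2}|DK\varphi|$ are at most a moderate function times $G_{2\eta}|\varphi|$. So $K$ and $\eta^{1/2}DK$ are local.

Write $Tw=w(1+\eta q)$, where
$$q=\eta^{-1}\big(e^{\alpha(\widetilde U(\theta)-\widetilde U(\theta+\eta v))}-1\big).$$
Both $q$ and $Dq$ are moderate. Equations (C.1) and (C.2) give
$$u=Au+\eta F,\qquad F=w\big[g-qT\psi-(1+\eta q)T\Gamma\big]. \tag{C.3}$$

**Step 2: second velocity derivatives.** Take $\alpha=0.7$. The bracket in (C.3) is bounded by local operators applied to $|\bar f|$, $|\varphi|$ and $|D\chi|$. Hence $\|u\|+\|F\|\le C$. By Lemma 3.3 and interpolation, $\|D^jG_tu\|\le C$ for $j\le2$ and $t\ge\eta/2$.

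Let $\kappa=1-\alpha\eta$ and $t=\eta/(2\kappa)$. Completing the square in the Gaussian integral gives
$$\chi(\theta,v)=\kappa^{-d/2}e^{\alpha\widetilde U(\theta)+\alpha|v|^2/(2\kappa)}\,(G_tu)(\theta,v/\kappa).$$
Differentiating twice shows that $D^2\chi=O(1)$. Consequently, for either value of $\alpha$,
$$\psi,\ D\psi,\ D^2\psi,\ g,\ r_2,\ \Gamma,\ D\Gamma=O(1). \tag{C.4}$$

**Step 3: derivatives after transport.** Let $\psi_1=GT\psi$. By (C.1), $\psi-\psi_1=\eta Gg$, so
$$D^j(\psi-\psi_1)=O(\eta^{1-j/2}),\qquad D^j\psi_1=O(1),\qquad j\le2. \tag{C.5}$$
Put $\bar D=D-\eta\nabla_\theta$. In the sense of distributions, $\bar DT=TD$ and $DT=T(2D-\bar D)$. The first identity gives
$$\bar D^j\psi_1=GTD^j\psi=O(1),\qquad j\le2.$$
For any $\alpha'\in(0.7,1]$, the Leibniz rule bounds $D_i^2(e^{-\alpha'\mathcal E}\psi_1)$ and $\bar D_l^2(e^{-\alpha'\mathcal E}\psi_1)$ in $L^2$. Both operators have constant coefficients. Plancherel's theorem and the inequality $2|xy|\le x^2+y^2$ therefore bound $D_i\bar D_l(e^{-\alpha'\mathcal E}\psi_1)$ as well. Hence $D\bar D\psi_1=O(1)$. The second identity now gives
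$$DT\psi_1=O(1),\qquad DTD\psi_1=O(1). \tag{C.6}$$

**Step 4: regularity of the source.** From now on $\alpha=0.8$. Insert Lemma A.3, (C.2), (C.4) and (C.5) into (C.3). This gives $F=F_1+F_2$, where $\|F_2\|\le C\eta^{1/2}$ and
$$F_1=w\Big[\bar f-\big(q+(1+\eta q)\operatorname{tr}\Sigma\big)T\psi_1+\big(2\alpha(1+\eta q)v-v-h(\theta)\big)\cdot TD\psi_1\Big].$$
The coefficients and their velocity derivatives are moderate, because $h$ does not depend on $v$. By (C.6), $\|F_1\|+\|DF_1\|\le C$. Also $\|DGF_2\|\le C\eta^{-1/2}\|F_2\|\le C$. Therefore $\Psi=Gu$ and $\Phi=GF$ satisfy
$$\Psi=GT\Psi+\eta\Phi,\qquad\|\Phi\|+\|D\Phi\|\le C. \tag{C.7}$$

**Step 5: integration against the target.** For numbers, write $x\approx y$ if $|x-y|\le C\eta$. The pairing of an $O(\eta)$ function with a moderate multiple of $\pi$ is $\approx0$. By (3.4), Lemma A.3 and (C.4),
$$\mu(f)-\pi(f)=\frac{\pi(\widetilde Q\varphi-\varphi)}\eta\approx\frac{\pi(T\psi-\psi)}\eta+\frac{\pi(\psi-\varphi)}\eta-(TD\psi,v\pi)-(TD\psi,h\pi).$$

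We have $D\pi=-v\pi$ and $G\pi-\pi=\eta G\Delta_v\pi-\int_0^\eta tG_t\Delta_v^2\pi\,\mathrm dt$. Moreover, $(T_{-\eta}\pi-\pi)/(\eta\pi)$ is moderate. Hence
$$\frac{\pi(\psi-\varphi)}\eta\approx(\psi,\Delta_v\pi)=(D\psi,v\pi)\approx(TD\psi,v\pi),$$
and the two middle terms cancel up to $C\eta$.

Since $\pi$ is locally Lipschitz, $T_{-\eta}\pi-\pi=\eta\int_0^1T_{-s\eta}\big((h\cdot v)\pi\big)\mathrm ds$ almost everywhere. We obtain
$$\mu(f)-\pi(f)\approx\int_0^1\big(T_{s\eta}\psi,(h\cdot v)\pi\big)\mathrm ds-(TD\psi,h\pi). \tag{C.8}$$

By (C.2) and (C.4), uniformly in $s\in[0,1]$,
$$w^{-1}T_{s\eta}\Psi=T_{s\eta}\psi+O(\eta),\qquad w^{-1}(TD\Psi+\alpha vT\Psi)=TD\psi+O(\eta).$$
Set
$$\Xi_i=h_i\pi/w=\rho_i(\theta)e^{-(1-\alpha)|v|^2/2}.$$
Then $\|\rho_i\|_{L^2}\le C$ and $D_i\Xi_i=-(1-\alpha)v_i\Xi_i$. Substituting in (C.8) gives
$$\mu(f)-\pi(f)\approx\sum_{i=1}^d\Big[\int_0^1\big((T_{s\eta}-T)\Psi,v_i\Xi_i\big)\mathrm ds-(T\Psi,D_i\Xi_i)-(TD_i\Psi,\Xi_i)\Big].$$
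By (C.7) and Lemma 3.4, the right side has modulus at most $C\eta$. ∎

### C.2 Proof of Theorem 4.2

Let $J=(Q^\sharp-\widetilde Q)/\eta$. The two truncations differ only on the event
$$\Omega_\theta=\{\eta^{-1/2}<|Y|\le\eta^{-1},\ \langle\theta\rangle\le\eta^{-1/4}\}.$$
The third moment bound gives
$$\mathbb P(\Omega_\theta)\le C\eta^{3/2}\langle\theta\rangle^3,\qquad\mathbb E[|Y|\mathbf 1_{\Omega_\theta}]\le C\eta\langle\theta\rangle^3. \tag{C.9}$$

**Step 1: two bounds on $JR$.** We claim that for $0<\alpha<\alpha'<2/3$ and $f$ as in Lemma 3.2,
$$\|JRf\|_{\alpha',\infty}\le C\eta\|f\|_{\alpha,\infty},\qquad\|JRf\|_{\alpha'}\le C\eta\|f\|_{\alpha,*}. \tag{C.10}$$
Put $\psi=GRf$ and $y_s=\eta(h(\theta)+sY)$. On $\Omega_\theta$ we have $|y_s|\le2$ for $0\le s\le1$. The fundamental theorem of calculus gives
$$|JRf(z)|\le\int_0^1\mathbb E\Big[|Y|\mathbf 1_{\Omega_\theta}\,|D\psi|\big(\theta+\eta v,(1-\eta)v-y_s\big)\Big]\mathrm ds.$$
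The first bound in (C.10) follows from Lemma 3.2, (A.1) and (C.9).

For the second, the Cauchy–Schwarz inequality and (C.9) give
$$|JRf(z)|^2\le C\eta\langle\theta\rangle^3\int_0^1\mathbb E\Big[|Y|\mathbf 1_{\Omega_\theta}\,|D\psi|^2\big(\theta+\eta v,(1-\eta)v-y_s\big)\Big]\mathrm ds.$$
Multiply by $e^{-2\alpha'\mathcal E}$ and integrate first in $v$, with $(\theta,X_1,s)$ fixed. Substitute $v'=(1-\eta)v-y_s$ and let $\eta'=\eta/(1-\eta)$. Then $|\eta v-\eta'v'|\le4\eta$, so
$$|D\psi|(\theta+\eta v,v')\le\big(T_{\eta'}(D\psi)^*\big)(\theta,v').$$
For $\alpha<\alpha''<\alpha'$, inequality (A.1) gives
$$\langle\theta\rangle^3e^{-2\alpha'\mathcal E(\theta,v)}\le C\langle\theta\rangle^{-3}e^{-2\alpha''\mathcal E(\theta,v')}.$$
The resulting integral in $v'$ no longer depends on $(X_1,s)$. A second use of (C.9) yields
$$\|JRf\|_{\alpha'}\le C\eta\|T_{\eta'}(D\psi)^*\|_{\alpha''}.$$
Lemma 3.2, for the starred norm, completes the proof of (C.10).

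**Step 2: an almost invariant measure.** Define $\nu_j=\mu(JR)^j$ for $j=0,1,2$. These are finite signed measures by Lemma 3.1 and (A.1). Since $R1=0$, both $\nu_1$ and $\nu_2$ have total mass zero. The first bound in (C.10), with successive exponents $0.5$, $0.55$ and $0.6$, gives
$$|\nu_j|(e^{\mathcal E/2})\le C\eta^j. \tag{C.11}$$
We have $(Sf)^*\le5^dS_{5\eta}|f|$. Lemma 3.2 and the second bound in (C.10) therefore give
$$|\nu_1(Sf)|\le C\|JRSf\|_{0.6}\le C\eta\|Sf\|_{0.55,*}\le C\eta\|f\|_{1/2}.$$

By (3.4) and $J1=0$, we have $\nu_j(I-\widetilde Q)=\nu_{j-1}(Q^\sharp-\widetilde Q)$ for $j=1,2$. Thus $\bar\nu=\nu_0+\nu_1+\nu_2$ has total mass one and satisfies
$$\bar\nu(Q-I)=\bar\nu(Q-Q^\sharp)+\nu_2(Q^\sharp-\widetilde Q).$$
Couple the kernels by using the same $X_1$ and $\xi_1$. Since $\mathbf 1\{\langle\theta\rangle>\eta^{-1/4}\}\le\eta^3\langle\theta\rangle^{12}$,
$$|\delta_z(Q-Q^\sharp)|(\langle\cdot\rangle^2)\le C\,\mathbb E\big[(\langle z\rangle^2+\eta^2|Y|^2)\mathbf 1\{Y\ne Y^\sharp\}\big]\le C\eta^3\langle z\rangle^{14}.$$
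Similarly, (C.9) gives $|\delta_z(Q^\sharp-\widetilde Q)|(\langle\cdot\rangle^2)\le C\eta^{3/2}\langle z\rangle^5$. With (C.11), we conclude that
$$|\bar\nu(Q-I)|(\langle z\rangle^2)\le C\eta^3.$$
By Lemma 3.1,
$$\pi^\eta-\bar\nu=\sum_{k\ge0}\bar\nu(Q-I)Q^k,\qquad|\pi^\eta-\bar\nu|(\langle z\rangle^2)\le C\eta^2.$$
Take $\sigma=\pi^\eta-\bar\nu+\nu_2$. ∎

### C.3 Proof of Proposition 2.1

(i) The recursion is linear, with matrix $I+\eta\mathsf B$ where $\mathsf B=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}$. Thus $V_n$ is the sum of a centred Gaussian variable and the independent symmetric terms $-\eta b_kX_{n-k}$, $0\le k<n$. Here $b_k$ is the lower right entry of $(I+\eta\mathsf B)^k$. For $k\eta\le1/5$ we have $|b_k-1|\le e^{2k\eta}-1\le1/2$.

Lévy's inequality for symmetric summands gives, for $t\ge1$,
$$\mathbb P(|V_n|>t)\ge\tfrac12\,\mathbb P\Big(\max_{k\le1/(5\eta)}\eta|X_{n-k}|>2t\Big)\ge c\,\eta^{q-1}t^{-q}.$$
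Every coupling with $\pi$ has quadratic cost at least $\mathbb P(|V_n|>t)-\pi(|v|>t-1)$. Take $t=\log(1/\eta)$. The Gaussian tail is then smaller than every power of $\eta$, and the claim follows.

(ii) Here $h=\theta+\cos(\theta/\ell)$, and the assumptions hold with $L=2$, $M=1$ and $a=b=1/2$. Let $F=\sin((\theta-\eta v)/\ell)$. From (1.1),
$$QF=e^{-1}\sin\big(\theta/\ell+\sqrt\eta\,(v+h)\big).$$
Integration in $v$ gives $|\pi(F)|\le e^{-1/(2\eta)}$. Integration by parts in $\theta$ bounds the $\pi$-means of $\sin(\theta/\ell)$, $\theta\cos(\theta/\ell)$ and $\cos(2\theta/\ell)$ by $C\ell$. Expanding the sine therefore yields
$$\Big|\pi(QF-F)-\frac{\sqrt\eta}{2e}\Big|\le C\eta.$$
Since $\pi^\eta(QF-F)=0$ and $|QF-F|\le2$, we get $|\pi^\eta-\pi|(1)\ge c\sqrt\eta$. ∎
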